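# A SHORT CONVERGENCE PROOF FOR MARCOTTE'S GAP DESCENT ALGORITHM FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Marcotte (1985) gave an algorithm that drives the gap function of a variational inequality monotonically to zero, provided the feasible set is compact and convex, the mapping is monotone with Lipschitzian Jacobian, and a stepsize parameter is small enough. We derive this theorem from one elementary inequality, without differentiating the gap function. The hypotheses and the algorithm are unchanged, and the admissible range of the parameter contains the original one. We also give a short proof that stationary points of the gap function are solutions.

*Key words:* Variational Inequality, Gap Function, Descent Method, Bundle Method, Traffic Assignment.

## 1. Introduction

In traffic equilibrium models, a linear function can be minimized over the feasible set at the cost of some shortest path computations. Methods for variational inequalities that access the feasible set only through this operation have therefore been studied for a long time, and remain of interest (Harks [3], Hough [6], Marcotte [9], for instance). The algorithm of Marcotte [9] decreases a merit function, the gap function, at every iteration, without requiring strict monotonicity.

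The main theorem of [9] (Lemma 2 and Proposition 4 there) states that every iteration of this algorithm is finite and that the gap tends to zero. The difficulty lies in the first assertion. The original proof, the only one we know of, bounds the directional derivative of the nonsmooth gap function at every point of a trial segment. This involves a formula for the generalized gradient, a comparison between the linear subproblems at intermediate points and at the endpoint, a preliminary lemma with two cases, and a mean value theorem for the gap function.

We dispense with all four. The gap at the trial point is a single scalar product, which we split into two terms and bound directly. The resulting inequality shows that each unsuccessful trial produces a point far from all those produced before it. In a bounded set this cannot go on forever.

Section 2 fixes the notation and reviews related work, and Section 3 treats stationary points. The convergence proof is in Section 4 and is independent of Section 3. Section 5 covers the variant designed for traffic assignment, with one necessary correction to its statement.

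## 2. Problem formulation. Definitions. Earlier work

Let $\Phi\subset\mathbb R^n$ be nonempty, convex and compact, with diameter $D$ in the Euclidean norm. Let $F:\Phi\to\mathbb R^n$ be continuously differentiable, with Jacobian $J(x)$ (written $F'^T(x)$ in [9]) and Lipschitz constant $L$. Throughout, $F$ is *monotone*:
$$(x-y)^T(F(x)-F(y))\ge 0\quad\text{for all }x,y\in\Phi .$$
Taking limits of difference quotients along a segment of $\Phi$ gives
$$d^TJ(x)d\ge0\quad\text{and}\quad\|J(x)d\|\le LD\qquad\text{whenever } x,\ x+d\in\Phi. \tag{1}$$

**Definition.** For $x\in\Phi$, let
$$\Gamma(x)=\arg\min_{y\in\Phi}y^TF(x),\qquad g(x)=\max_{y\in\Phi}\,(x-y)^TF(x).$$
The *variational inequality problem* (VIP) asks for a point $x\in\Phi$ with $x\in\Gamma(x)$, and $g$ is its *gap function*.

The maximum defining $g(x)$ is attained exactly on $\Gamma(x)$. The function $g$ is nonnegative, and its zeros are the solutions of the VIP. It is Lipschitzian, being a maximum of functions with a common Lipschitz constant.

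We use two classical results.

* *Existence* (Hartman and Stampacchia [4]). The VIP of any continuous mapping on a nonempty compact convex subset of $\mathbb R^n$ has a solution. This is needed only in Section 3.
* *Minimax* (von Neumann [11]). For any real $m\times m$ matrix $C$, we have $\max_\lambda\min_\mu\mu^TC\lambda=\min_\mu\max_\lambda\mu^TC\lambda$, where $\lambda$ and $\mu$ range over the unit simplex $\Delta_m$.

Descent methods that followed [9] changed either the direction, as in the Newton method of Marcotte and Dussault [10], or the merit function (Fukushima [2], Larsson and Patriksson [7]). In continuous time, the gap decays exponentially along the solutions of $\dot x\in\Gamma(x)-x$ (Hofbauer and Sorin [5] for zero-sum games; Chen, Kizilkale and Arcak [1] for monotone VIPs). Hough [6] deduced from this the convergence of the Frank–Wolfe iteration with vanishing, nonsummable stepsizes. Harks [3] obtained rates for that iteration on polytopes under a coercivity condition. These results concern other methods and do not address the inner loop of the algorithm of [9].

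## 3. Stationary points of the gap function

The directional derivative $g'(x;d)$ exists whenever $x,\ x+d\in\Phi$. Indeed, as $t\downarrow0$,
$$g(x+td)=\max_{y\in\Phi}\big\{(x-y)^TF(x)+t\,[d^TF(x)+(x-y)^TJ(x)d]\big\}+o(t),$$
and the maximum is a finite convex function of $t\in\mathbb R$. We call $x$ *stationary* if $g'(x;y-x)\ge0$ for all $y\in\Phi$.

**Proposition 1** ([9, Proposition 3]). *For each $x\in\Phi$ there is $y^*\in\Gamma(x)$ with $g'(x;y^*-x)\le-g(x)$. Hence every stationary point solves the VIP.*

**Proof.** For $t\in(0,1)$, let $y_t$ solve the VIP of the mapping $y\mapsto F(x+t(y-x))$ on $\Phi$, and put $x_t=x+t(y_t-x)$. Then $y_t\in\Gamma(x_t)$ and $x_t-y_t=(1-t)(x-y_t)$. By monotonicity,
$$g(x_t)=(1-t)(x-y_t)^TF(x_t)\le(1-t)(x-y_t)^TF(x)\le(1-t)g(x). \tag{2}$$
Let $t\downarrow0$ along a sequence for which $y_t$ has a limit $y^*$. Continuity of $F$ gives $y^*\in\Gamma(x)$. Since $g$ is Lipschitzian, (2) gives $g(x+t(y^*-x))\le(1-t)g(x)+o(t)$ along this sequence. $\square$

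Inequality (2) is the implicit Euler counterpart of the exponential decay in [1, 5]. A related computation for the explicit step appears in the proof of [6, Theorem 13].

## 4. Convergence of the descent algorithm

From now on we assume, as in [9], that $J$ is Lipschitzian on $\Phi$ with constant $M$. Integration along a segment then gives
$$\|F(x+td)-F(x)-tJ(x)d\|\le\tfrac12MD^2t^2\qquad(x,\ x+d\in\Phi,\ \ 0\le t\le1). \tag{3}$$
We set
$$K=2LD^2+\tfrac12MD^3 .$$

Here is the algorithm of [9]. We also allow the tolerance $\varepsilon=0$, so that it may generate an infinite sequence. All ties are broken arbitrarily.

**Algorithm A.** Choose $x=x^0\in\Phi$, $\alpha>0$ and $\varepsilon\ge0$.

1. Stop if $g(x)<\varepsilon$ or $g(x)=0$. Otherwise set $t=\alpha g(x)$ and $m=1$, and pick $y^1\in\Gamma(x)$.
2. Form the matrix $C_{ij}=(y^i-x)^TJ(x)(y^j-x)$, $1\le i,j\le m$.
3. By linear programming, find $\bar\lambda$ maximizing $\min_i(C\lambda)_i$ over $\lambda\in\Delta_m$. Set $d=\sum_i\bar\lambda_i(y^i-x)$.
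4. Set $\bar x=x+td$ and pick $y^{m+1}\in\Gamma(\bar x)$.
5. If $g(\bar x)>(1-t/12)\,g(x)$, increase $m$ by one and go to 2. Otherwise replace $x$ by a minimizer of $g$ on the segment $[x,x+d]$ and go to 1.

A pass through steps 2–5 is a *trial*. It is *rejected* if it returns to step 2. An *iteration* consists of the trials made at one point $x$, and $x^k$ is the point reached after $k$ iterations.

The next two lemmas concern any trial of an iteration with $t\le1$. This condition ensures that the trial points $\bar x$ lie in $\Phi$. The first lemma is an observation of [9], which we prove for completeness.

**Lemma 1.** *We have $(y^i-x)^TJ(x)d\ge0$ for $i=1,\dots,m$.*

**Proof.** The left side is $(C\bar\lambda)_i$. For $\mu\in\Delta_m$, applying (1) to the direction $\sum_i\mu_i(y^i-x)$ gives $\mu^TC\mu\ge0$. Hence
$$\min_i(C\bar\lambda)_i=\max_\lambda\min_\mu\mu^TC\lambda=\min_\mu\max_\lambda\mu^TC\lambda\ge\min_\mu\mu^TC\mu\ge0.\qquad\square$$

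**Lemma 2.** *Let $\delta_m=\min_{i\le m}\|y^{m+1}-y^i\|$. Then*
$$g(\bar x)\le(1-t)\,g(x)+Kt^2+tLD\,\delta_m. \tag{4}$$

**Proof.** Write $y=y^{m+1}$. Since $y\in\Gamma(\bar x)$,
$$g(\bar x)=(x-y)^TF(\bar x)+t\,d^TF(\bar x). \tag{5}$$

*First term.* Choose $i\le m$ with $\|y-y^i\|=\delta_m$. Lemma 1 and (1) give $(x-y)^TJ(x)d\le(y^i-y)^TJ(x)d\le LD\delta_m$. Also $(x-y)^TF(x)\le g(x)$. So, by (3),
$$(x-y)^TF(\bar x)\le g(x)+tLD\delta_m+\tfrac12MD^3t^2. \tag{6}$$

*Second term.* Each $y^i$ belongs to $\Gamma(z^i)$, where $z^i$ is $x$ or a trial point of the current iteration. Thus $\|z^i-x\|\le tD$ and $(y^i-y^1)^TF(z^i)\le0$. Since $y^1\in\Gamma(x)$,
$$(y^i-x)^TF(x)+g(x)=(y^i-y^1)^TF(x)\le(y^i-y^1)^T\big(F(x)-F(z^i)\big)\le LD^2t. \tag{7}$$
Averaging with the weights $\bar\lambda_i$ and adding $d^T(F(\bar x)-F(x))\le LD^2t$, we get
$$d^TF(\bar x)\le-g(x)+2LD^2t. \tag{8}$$
Substituting (6) and (8) into (5) gives (4). $\square$

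**Proposition 2** (convergence theorem). *Suppose that*
$$\alpha g(x^0)\le1\quad\text{and}\quad\alpha K<\tfrac{11}{12}. \tag{9}$$
*Then every iteration of Algorithm A ends after finitely many trials, and the iterates satisfy*
$$g(x^{k+1})\le\Big(1-\frac{\alpha}{12}g(x^k)\Big)g(x^k),\qquad g(x^k)\le\frac{g(x^0)}{1+k\alpha g(x^0)/12}. \tag{10}$$
*In particular, the algorithm stops if $\varepsilon>0$. If $\varepsilon=0$, either it stops at a solution, or $g(x^k)$ decreases to zero and every cluster point of $\{x^k\}$ is a solution.*

**Proof.** Consider an iteration at a point $x$ with $0<g(x)\le g(x^0)$, so that $0<t\le1$. If a trial is rejected, the right side of (4) exceeds $(1-t/12)g(x)$. Since $t=\alpha g(x)$, this means
$$LD\,\delta_m>\big(\tfrac{11}{12}-\alpha K\big)g(x). \tag{11}$$
The right side is positive and independent of $m$. Infinitely many rejections would therefore give a sequence $y^1,y^2,\dots$ in the compact set $\Phi$ with mutual distances bounded away from zero, which is impossible.

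So some trial is accepted. Its point $\bar x$ lies on $[x,x+d]$, hence the next iterate has gap at most $g(\bar x)\le(1-t/12)g(x)$. The first inequality in (10) follows by induction. As long as the gaps are positive, it implies $1/g(x^{k+1})\ge1/g(x^k)+\alpha/12$, and summation gives the second. The remaining assertions follow from (10) and the continuity of $g$. $\square$

**Remark 1** (range of $\alpha$). Let $S$, $L'$ and $M'$ be the maxima over $\Phi$ of $g$, $\|F\|$ and $\|J\|$. The theorem in [9] is proved for
$$\alpha\le\min\Big\{\frac4S,\ \frac1{12D^2L},\ \frac1{3D^2(2M+M'+DM)},\ \frac1{6D(DL+L')}\Big\}.$$
The second and third bounds give $\alpha K\le\frac16+\frac16$. The fourth gives $\alpha g(x^0)\le\alpha DL'\le\frac16$ for every $x^0\in\Phi$. Thus (9) covers the whole original range, for all starting points.

**Remark 2** (number of trials). By (11), each rejection produces a point different from $y^1,\dots,y^m$. If $\Phi$ is a polytope with $N$ vertices and the $y^i$ are chosen among them, an iteration therefore has at most $N$ trials. This recovers the bound noted in [9].

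**Remark 3** (sources of the argument). The idea of combining Lemma 1 with the existence of two nearby points $y^i$ is Marcotte's. Estimate (7) is a form of the principle, familiar from bundle methods (Lemaréchal [8]), that a subgradient at a nearby point is an approximate subgradient. It replaces Lemma 1 of [9]. The main simplification is the use of (5), which avoids any study of $g$ or $\Gamma$ between $x$ and $\bar x$.

## 5. The variant for the traffic assignment problem

In traffic assignment, $\Phi$ is a polytope of flows and each $y^i$ costs a round of shortest path computations. It is then worthwhile to carry these points from one iteration to the next. Algorithm B of [9] does so, and its convergence is asserted there without a detailed proof. We keep the assumptions of Section 4.

**Algorithm B.** Fix $\beta\in(0,1]$ and $c>0$, and modify Algorithm A in two places.

* In step 1, start the list with $y^1\in\Gamma(x)$ followed by those points $y$ of the previous list for which
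$$(y-x)^TF(x)\le-\beta g(x), \tag{12}$$
and let $m$ be the length of this list.
* In step 5, replace $12$ by $c$.

Here all entries of $C$ are evaluated at the current point $x$. The listing in [9] instead copies the entries of the retained points from the previous iteration. Remark 4 shows that this must be corrected.

**Proposition 3.** *If $\alpha g(x^0)\le1$ and $\alpha K+1/c<\beta$, then the conclusions of Proposition 2 and Remark 2 hold for Algorithm B as stated above, with $c$ in place of $12$.*

**Proof.** Lemma 1 and (6) do not depend on how $y^1,\dots,y^m$ were obtained. Each of these points satisfies (7) or (12), and hence satisfies $(y^i-x)^TF(x)\le-\beta g(x)+LD^2t$. Thus (8) holds with $\beta g(x)$ in place of $g(x)$, and (4) becomes
$$g(\bar x)\le(1-\beta t)g(x)+Kt^2+tLD\delta_m .$$
A rejection now forces $LD\delta_m>(\beta-1/c-\alpha K)g(x)>0$. The rest of the argument is unchanged. $\square$

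**Remark 4.** With copied entries, an iteration need not end. Take $\Phi=[-1,1]\times[0,1]$ and $F(x)=(3x_1-x_1^3,\,1)$, so that
$$g(x)=(1+|x_1|)\,|3x_1-x_1^3|+x_2\ \ge\ 2|x_1|+x_2 .$$
Let $x^0=(1,1)$ and $\varepsilon<\frac12$, with parameters as in Proposition 3. The first iteration uses the vertex $(-1,0)$, stores the entry $0$ because $J(x^0)=0$, and moves to $x^1=(0,\frac12)$. This vertex is retained, and we may pick $(1,0)\in\Gamma(x^1)$. Listing $(1,0)$ first, the matrix with the copied entry is
$$\begin{pmatrix}3&-3\\-3&0\end{pmatrix}.$$
It gives $\bar\lambda=(\frac13,\frac23)$ and $\bar x=(-\frac t3,\frac{1-t}2)$. Then $g(\bar x)>\frac12=g(x^1)$ and $\Gamma(\bar x)=\{(1,0)\}$. The new point only duplicates a row and a column of the matrix, so the same trial point is rejected forever.
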